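# Sparse Canonical Correlation Analysis for Multilabel Classification: Limits on Improving the Least-Squares Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under a rank condition, Sun, Ji, and Ye reduced Canonical Correlation Analysis (CCA) with $k$ labels to least squares, and they obtained a sparse method by adding a 1-norm penalty of weight $\lambda$. The reduction determines the class indicator matrix only up to a rotation, and the penalty is not rotation invariant. We ask how much an efficient algorithm can gain by choosing the rotation. Their fixed choice is always within a factor $\sqrt k$ of the best penalized objective. We prove that, for $\lambda\le k^{-1/2}$, no randomized polynomial-time algorithm achieves the factor $k^{1/2-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized Exponential Time Hypothesis, none achieves $\sqrt k/(\log k)^{1/2+\epsilon}$. Both bounds hold for well-conditioned data in which $k$ of the features already form an exact CCA solution. We also treat unit-norm features with $k^{-1/2+\epsilon}\le\lambda=o(1)$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximability threshold in this range is $(1-64/(9\pi^2))/\lambda$, while the fixed choice guarantees $(1+o(1))/\lambda$.

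**Index Terms**—Canonical correlation analysis, least squares, multilabel learning, sparse optimal scoring, hardness of approximation

## 1 INTRODUCTION

Canonical Correlation Analysis (CCA) [2] extracts the most strongly correlated linear combinations from two groups of variables. In multilabel learning, one group consists of features and the other of $k$ labels, and the resulting $k$ combinations of features are passed to a classifier. These combinations are much easier to interpret when each involves only a few features.

For least squares, the lasso [3] provides such sparseness through a convex program. Sun, Ji, and Ye [1] carried this tool over to CCA. They proved that if the samples are linearly independent before centering, then regression on the whitened labels returns a CCA solution. Adding a 1-norm penalty gives their method LS-CCA$_1$, which consists of $k$ separate lasso problems.

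The equivalence in [1] holds up to an orthogonal matrix, which has no effect on classifiers based on Euclidean distance. Hence every rotation of the whitened labels is an equally valid class indicator matrix. The 1-norm, however, distinguishes between these rotations: one may admit a very sparse solution while another forces a dense one. LS-CCA$_1$ fixes the rotation without looking at the features, so one might expect an algorithm that adapts it to the data to have a much better guarantee.

In this paper, we show that very little improvement is possible in the worst case. LS-CCA$_1$ is within a factor $\sqrt k$ of the optimum over all rotations. Our main result is that, for penalty weights $\lambda\le k^{-1/2}$, the exponent $1/2$ cannot be lowered in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized Exponential Time Hypothesis (ETH), at most a factor $(\log k)^{1/2+\epsilon}$ can be saved. For unit-norm features and $k^{-1/2+\epsilon}\le\lambda=o(1)$, we improve the guarantee of LS-CCA$_1$ by any constant factor below $(1-64/(9\pi^2))^{-1}\approx3.578$. No larger constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also extend the lower bound to cardinality constraints and to indicator matrices with $O(k)$ rows. Proofs are collected in the supplementary section.

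**Notations.** There are $n$ samples, $d$ features, and $k$ labels. The matrices $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{k\times n}$ are centered, and $\operatorname{rank}(Y)=k$. We call $X$ *normalized* if each row has Euclidean norm at most one. The norms $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$ are the Frobenius, spectral, and nuclear norms, and $\|W\|_1=\sum_{ij}|W_{ij}|$. We write $O(k)$ for the orthogonal group, $[q]=\{1,\dots,q\}$, and $(k)_J=k(k-1)\cdots(k-J+1)$. Finally,
$$\alpha=\frac{8}{3\pi},\qquad \beta=1-\alpha^2\approx0.2795 .$$

## 2 BACKGROUND AND RELATED WORK

This section recalls the least-squares formulation, states our problem, and discusses earlier results.

### 2.1 CCA and Least Squares

The matrix $H=Y^T(YY^T)^{-1/2}$ has orthonormal columns. CCA with $k$ projection vectors maximizes $\|H^TX^TW\|_F^2$ over $W\in\mathbb R^{d\times k}$ subject to $W^TXX^TW=I$. Under the *rank condition* $\operatorname{rank}(X)=n-1$, the range of $X^T$ contains that of $H$. The CCA solutions are then exactly the matrices $W$ such that
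$$X^TW=HQ\quad\text{for some }Q\in O(k).\tag{1}$$
Thus regression on any of the indicator matrices $Q^TH^T$ solves CCA. The choice in [1] is $Q=I$.

### 2.2 Sparse CCA

For $0<\lambda\le1$, define
$$L_\lambda(W,Q)=\|X^TW-HQ\|_F^2+\lambda\|W\|_1,\qquad \mathrm{OPT}_\lambda=\min_{W,\;Q\in O(k)}L_\lambda(W,Q).\tag{2}$$
LS-CCA$_1$ minimizes $L_\lambda(W,I)$. An algorithm has *ratio* $\rho$ if, with probability at least $2/3$, it returns a pair with $L_\lambda(W,Q)\le\rho\,\mathrm{OPT}_\lambda$. We measure the violation of Eq. (1) by
$$\operatorname{err}(W)=\min_{Q\in O(k)}\|X^TW-HQ\|_F^2=\|X^TW\|_F^2-2\|H^TX^TW\|_*+k.\tag{3}$$
The second equality is the solution of the orthogonal Procrustes problem.

We use the randomized ETH in the form given by the sparsification lemma [4]: no bounded-error algorithm decides the satisfiability of 3CNF formulas with $N$ clauses in time $2^{o(N)}$.

### 2.3 Related Work

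Eq. (2) is a multilabel form of sparse optimal scoring [5]. That problem is usually attacked by local methods, either one score at a time [6] or with all scores together [7]. Chu et al. [8] describe the set of CCA solutions and look for sparse members through the 1-norm.

Sparse CCA with cardinality constraints is NP-hard [9], [10], and statistical barriers follow from the planted clique hypothesis [11]. Hardness factors of the form $2^{\log^{1-\epsilon}(\text{size})}$ were proved for sparse regression [12] and dictionary learning [13]. These results concern the number of nonzero entries. Eq. (2) is convex for fixed $Q$, so its difficulty lies entirely in the rotation. We know of no earlier inapproximability bound for it.

The closest reduction is that of Çivril and Magdon-Ismail [14]. It shows that it is hard to find a set of columns of large volume in a matrix that contains an orthonormal set. We must also exclude orthonormal systems whose vectors are *combinations* of as many as $k^{1-\epsilon}$ columns.

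Several of our tools are borrowed. The reduction follows Feige's multiprover scheme for set cover [15], with random orthogonal decompositions in place of set partitions. The union bound over coefficient matrices of small 1-norm is in the spirit of Gluskin [16]. Averaging characteristic polynomials over orthogonal matrices is the method of Marcus, Spielman, and Srivastava [17]. Our algorithm combines Maurey's sampling lemma [18] with the relax-and-sample approach of Nikolov [19]. The constant $\alpha^2$ appears as a limiting approximation ratio in the work of Bandeira, Kennedy, and Singer [20].

## 3 RELATIONSHIP BETWEEN LS-CCA$_1$ AND SPARSE CCA

We begin with an elementary account of what is lost by fixing the rotation.

**Theorem 3.1:** For all data, $\min_WL_\lambda(W,I)\le\sqrt k\,\mathrm{OPT}_\lambda$. If $X$ is normalized, then also
$$\min_WL_\lambda(W,I)\le k\le\frac{\mathrm{OPT}_\lambda}{\lambda-\lambda^2/4}.\tag{4}$$
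Conversely, let $k$ be a power of two, and fix any $Y$ and any $Q_0\in O(k)$. There is a normalized $X$ of rank $n-1$ for which $\min_WL_\lambda(W,Q_0)/\mathrm{OPT}_\lambda$ is at least $\sqrt k/2$ when $\lambda\le2/\sqrt k$, and equals $1/(\lambda-\lambda^2/4)$ when $\lambda\ge2/\sqrt k$.

The converse covers every indicator matrix $Q_0^TH^T$ that is a function of the labels alone. We turn next to algorithms that may use the features in any way.

## 4 A LOWER BOUND FOR POLYNOMIAL-TIME ALGORITHMS

We convert a formula into a random matrix $V$ of features. If the formula is satisfiable, some $k$ columns of $V$ are orthonormal. Otherwise, with high probability, $VW$ is far from orthogonal unless $\|W\|_1$ is nearly $k^{3/2}$.

### 4.1 Construction of the Features

A *test system* has variables taking symbols in $[q]$, and $u\ge2$ tests. Test $b$ consists of $r$ distinct variables $v(b,1),\dots,v(b,r)$ and maps $\pi_{b,1},\dots,\pi_{b,r}:[q]\to[q]$. Each variable $v$ occurs in $g_v\ge1$ tests. An assignment $(a_v)$ gives test $b$ the $r$ *values* $\pi_{b,i}(a_{v(b,i)})$.

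The system is *satisfiable* if some assignment makes all $r$ values equal in every test. It is *$\delta$-sound* if, under every assignment, at most $\delta u$ tests contain two equal values. The following is a standard consequence of [21].

**Lemma 4.1:** For all $r\ge2$ and $\delta>0$, there exist $q$ and a randomized polynomial-time map from 3CNF formulas with $N$ clauses to test systems with $N\le u\le N^{1+o(1)}$. Satisfiable formulas give satisfiable systems. Unsatisfiable formulas give $\delta$-sound systems with probability at least $0.99$.

Choose an integer $p$, and set $D=rp$ and $k=uD$. Divide $\mathbb R^k$ into $u$ coordinate blocks of dimension $D$, one for each test. The random matrices below are independent and Haar distributed.

1. For each test $b$ and value $\sigma\in[q]$, draw $U_{b,\sigma}\in O(D)$ and place its columns in block $b$. Split them into $r$ groups of $p$ columns. The $i$th group is the *cell* $(b,\sigma,i)$.
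2. For each variable $v$ and symbol $a$, let $B_{v,a}\in\mathbb R^{k\times g_vp}$ consist of the cells $(b,\pi_{b,i}(a),i)$ with $v(b,i)=v$. These lie in different blocks, so $B_{v,a}$ has orthonormal columns.
3. For each $v$ and $a$, draw $O_{v,a}\in O(g_vp)$.

Let $B$ be the concatenation of the $B_{v,a}$, and let $O$ be block diagonal with blocks $O_{v,a}$. Since $\sum_vg_v=ur$, we obtain
$$V=BO\in\mathbb R^{k\times qk}.\tag{5}$$

### 4.2 Basic Matrix Properties

The columns of $V$ are unit vectors. Each diagonal block of the block diagonal matrix $VV^T=BB^T$ is a sum of $qr$ orthogonal projections, so $\|V\|_2^2\le qr$.

A satisfying assignment $(a_v)$ selects, in each block $b$, all $r$ cells of a single $U_{b,\sigma}$. The $k$ columns of the matrices $B_{v,a_v}O_{v,a_v}$ then form an orthonormal basis.

The next three lemmas concern sound systems. In each, *for suitable parameters* has the following meaning. Given $\eta\in(0,1)$, there are $r$ and $\delta$ such that the statement holds for every $q$, every $\delta$-sound system with these $r$ and $q$, and every $p\ge p_0(\eta,q)$.

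The first lemma says that any fixed set of columns spans little more volume than independent Gaussian vectors would.

**Lemma 4.2:** For suitable parameters, every set $S$ of $J\le k$ column indices satisfies
$$\mathbb E\det(V_S^TV_S)\le \exp(\eta k)\,\frac{(k)_J}{k^J}.$$

This bound on subsets of columns yields a bound on arbitrary fixed combinations.

**Lemma 4.3:** For suitable parameters, every fixed $W\in\mathbb R^{qk\times k}$ satisfies
$$\mathbb E\|VW\|_F^2=\|W\|_F^2,\qquad \mathbb E\|VW\|_*\le(\alpha+\eta)\sqrt k\,\|W\|_F .$$

An algorithm chooses $W$ after seeing $V$. The key lemma shows that this freedom is of no use until the average column has 1-norm close to $\sqrt p$.

**Lemma 4.4:** For suitable parameters and some $c=c(\eta,q)>0$, the following holds with probability at least $0.99$. For all $W\in\mathbb R^{qk\times k}$ and all $Q\in O(k)$,
$$\|W\|_1\le c\,k\sqrt{p/\log u}\quad\Longrightarrow\quad\|VW-Q\|_F^2\ge(\beta-\eta)k .$$

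### 4.3 Hardness of Sparse CCA

Let $n$ be the smallest power of four that exceeds $k$. Partition the Sylvester–Hadamard matrix of order $n$, divided by $\sqrt n$, as $[\mathbf 1/\sqrt n,\ H,\ H_\perp]$, where $H$ has $k$ columns. Define
$$Y=\sqrt n\,H^T,\qquad X^T=[HV,\ H_\perp].\tag{6}$$
Any larger power of four that is polynomial in $k$ works equally well, if $n\gg k$ is desired.

Call a data set *ideal* if it has the following properties:

- the labels are $\pm1$ and all features have unit norm;
- the rank condition holds;
- some CCA solution has $k$ standard basis vectors as its columns.

For a satisfiable system, Eq. (6) is ideal. Moreover $n,d=O(k)$, and the nonzero singular values of $X$ lie in $[1,\sqrt{qr}]$. Taking $p$ much larger than $u$ gives our main result.

**Theorem 4.1:** Fix $\eta\in(0,\beta)$ and $\epsilon\in(0,1/2)$. Suppose that a randomized polynomial-time algorithm, given any ideal data set with rational entries, returns with probability at least $2/3$ a matrix $W$ such that
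$$\|W\|_1\le k\,K(k)\qquad\text{and}\qquad\operatorname{err}(W)\le(\beta-\eta)k .$$

(a) If $K(k)=k^{1/2-\epsilon}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) If $K(k)=\sqrt k/(\log k)^{1/2+\epsilon}$, then the randomized ETH is false.

It suffices that the algorithm succeed when $k$ is large and when $n/k$, $d/k$, and the ratio of the extreme nonzero singular values of $X$ are bounded by a constant depending only on $\eta$.

An ideal data set has a CCA solution of 1-norm $k$, so $\mathrm{OPT}_\lambda\le\lambda k$. This turns Theorem 4.1 into a bound on approximation ratios.

**Theorem 4.2:** Fix $\eta$ and $\epsilon$ as above, and let $\lambda=\lambda(k)\in(0,1]$ be rational and computable in time polynomial in $k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm can do either of the following on all ideal data sets:

1. achieve the ratio $\min\{k^{1/2-\epsilon},\,(\beta-\eta)/\lambda\}$ in Eq. (2);
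2. find, with probability at least $2/3$, a CCA solution whose 1-norm is within a factor $k^{1/2-\epsilon}$ of the smallest.

Under the randomized ETH, both statements hold with $\sqrt k/(\log k)^{1/2+\epsilon}$ in place of $k^{1/2-\epsilon}$.

For $\lambda\le k^{-1/2}$ and large $k$, the minimum in item 1 is its first term. In this range, the exponent in Theorem 3.1 is therefore optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 A MATCHING ALGORITHM FOR LARGER PENALTIES

When $\lambda\ge k^{-1/2+\epsilon}$, Theorem 4.2 excludes the ratio $(\beta-\eta)/\lambda$, while LS-CCA$_1$ guarantees about $1/\lambda$. Algorithm 1 closes this gap for small $\lambda$. It lists sparse combinations of features that lie near the label space, weights them so that they are nearly isotropic, and mixes them at random.

---

**Algorithm 1** Sparse CCA by Random Mixing

**Input:** $X$, $Y$, $\lambda$, and $\zeta\le1/4$ with $1/\zeta$ an integer

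1. Set $m=16\zeta^{-4}$ and $s=\zeta^{-2}$. List all vectors $w=\frac{4}{\zeta m}z$ with $z\in\mathbb Z^d$ and $\|z\|_1\le m$.
2. For each $w$, let $\phi(w)$ be a unit vector minimizing $\|X^Tw-H\phi\|_2$. Keep $w$ if this minimum is at most $2\zeta$. If nothing is kept, return the LS-CCA$_1$ solution.
3. Find a distribution $\nu$ on the kept vectors that minimizes $\|C-I\|_*$ to within $\zeta k$, where $C=k\,\mathbb E_\nu[\phi\phi^T]$.
4. Form $W$ with columns $s^{-1/2}\sum_{i=1}^s\pm w_{ij}$, $j\in[k]$, using independent uniform signs and independent $w_{ij}\sim\nu$.
5. Return the better of the LS-CCA$_1$ solution and $(\alpha W,Q)$, where $Q$ attains $\operatorname{err}(\alpha W)$.

---

The list has at most $(2d+1)^m$ members, and Step 3 is a convex program. The running time is thus polynomial for fixed $\zeta$, although the exponent is too large for practical use. Numerical errors in the convex programs and matrix decompositions can be absorbed into $\eta$ below.

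**Theorem 5.1:** For every $\eta>0$ there is a $\zeta$ such that, for all normalized $X$ and all $\lambda\le\zeta^3/4$, the output of Algorithm 1 satisfies
$$\mathbb E\,L_\lambda\le\frac{\beta+\eta}{\lambda}\,\mathrm{OPT}_\lambda .$$

The rank condition is not needed here. By Markov's inequality, the best of $O(1/\eta)$ runs has ratio $(\beta+2\eta)/\lambda$. Hence, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximability threshold for normalized data is $\beta/\lambda$ whenever $k^{-1/2+\epsilon}\le\lambda=o(1)$.

## 6 EXTENSIONS OF THE LOWER BOUND

We consider two ways in which one might try to escape Theorem 4.1.

### 6.1 Cardinality Constraints

The first is to count nonzero entries directly. An ideal data set has a solution with one nonzero entry per column. When $d=O(k)$, plain least squares finds a solution with $O(k)$ nonzero entries per column. This trivial bound is nearly the best available.

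**Theorem 6.1:** Fix $\eta\in(0,\beta)$ and $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$ on every ideal data set with $d=O_\eta(k)$, a matrix $W$ that has $\operatorname{err}(W)\le(\beta-\eta)k$ and at most $k^{1-\epsilon}$ nonzero entries per column.

### 6.2 Larger Indicator Matrices

The second is to use more than $k$ regression targets. Any $Q\in\mathbb R^{k\times\ell k}$ with $QQ^T=I$ preserves the distances between projected points, so $Q^TH^T$ is also a legitimate indicator matrix.

**Theorem 6.2:** For each fixed integer $\ell\ge1$, there is a $\beta_\ell>0$ such that Theorem 4.1 holds with $\beta_\ell$ in place of $\beta$ when $W\in\mathbb R^{d\times\ell k}$ and the minimum in Eq. (3) runs over these matrices $Q$.

## 7 CONCLUSIONS

The orthogonal matrix left free by the equivalence between CCA and least squares can change the lasso objective by a factor of order $\sqrt k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm recovers a fixed power of $k$ from this loss when $\lambda\le k^{-1/2}$. Under the same assumption, for normalized data and $k^{-1/2+\epsilon}\le\lambda=o(1)$, the limit of improvement over LS-CCA$_1$ is the constant $1/\beta$.

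These are worst-case statements about the training objective, and the reduction is randomized. For $\lambda\le k^{-1/2}$, a gap of $(\log k)^{1/2+\epsilon}$ remains between the upper bound and the ETH lower bound.

## SUPPLEMENTARY FILE

### Known Results

**Fact 1 (projection games [21]).** For every $\delta'>0$ there exist $q$ and a polynomial-time map from 3CNF formulas with $N$ clauses to bipartite graphs of size $N^{1+o(1)}$. Each edge $(x,z)$ carries a map $\pi_{xz}:[q]\to[q]$ and is satisfied by an assignment if $\pi_{xz}(a_x)=a_z$. If the formula is satisfiable, some assignment satisfies all edges. Otherwise, every assignment satisfies at most a fraction $\delta'$ of them.

**Fact 2 (Laguerre zeros; see [22]).** Fix an integer $\ell\ge1$. Let $\xi_1,\dots,\xi_k>0$ be the zeros of the Laguerre polynomial $L_k^{(\ell k-k)}$, divided by $\ell k$. Then
$$\sum_{J=0}^k\binom kJ\frac{(\ell k)_J}{(\ell k)^J}\,t^J=\prod_{i=1}^k(1+t\xi_i).$$
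As $k\to\infty$, their empirical distribution tends to the Marchenko–Pastur law with mean one and variance $1/\ell$.

Since the $\xi_i$ have mean one, $k^{-1}\sum_i\sqrt{\xi_i}$ tends to the corresponding moment $\alpha_\ell$ of this law, and $\alpha_\ell<1$ by strict concavity. For $\ell=1$ the density is $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$, which gives $\alpha_1=\alpha$. Likewise, the quarter-circle law gives $\mathbb E\|G\|_*=(\alpha+o(1))k$ for a $k\times k$ matrix $G$ with independent $N(0,1/k)$ entries.

**Fact 3 (concentration [23, Theorem 5.17]).** Let $F$ be a function of independent Haar orthogonal matrices, each of order at least $p\ge4$ and each conditioned on its determinant. If $F$ is $\Lambda$-Lipschitz for the Euclidean sum of the Frobenius distances, then
$$\Pr\{|F-\mathbb EF|\ge t\}\le2\exp\left(-\frac{pt^2}{48\Lambda^2}\right).$$

We also use the identity
$$2\pi\|Z\|_*=\int_0^\infty t^{-3/2}\log\det(I+tZ^TZ)\,dt,\tag{7}$$
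which follows from $\int_0^\infty t^{-3/2}\log(1+tx)\,dt=2\pi\sqrt x$.

### Proof of Theorem 3.1

*Proof:* Replacing $(W,Q)$ by $(WQ^T,I)$ leaves the squared loss unchanged. It preserves the 2-norm of each row of $W$, so it multiplies $\|W\|_1$ by at most $\sqrt k$. This proves the first bound.

For normalized $X$, we have $t:=\|X^Tw\|_2\le\|w\|_1$. Each column $w$ therefore contributes at least $(1-t)^2+\lambda t\ge\lambda-\lambda^2/4$ to $L_\lambda$. Together with $L_\lambda(0,I)=k$, this gives Eq. (4).

For the converse, let $U\in O(k)$ have entries $\pm1/\sqrt k$. Extend $H$ to an orthonormal basis $[H,H_\perp]$ of the centered vectors, and put $X^T=[HQ_0U,\ H_\perp]$. The features are orthonormal, so the lasso separates over coefficients. A least-squares coefficient $x$ contributes $x^2$ if $|x|\le\lambda/2$, and $\lambda|x|-\lambda^2/4$ otherwise.

The choice $Q=Q_0U$ has value $k(\lambda-\lambda^2/4)$, which is optimal by Eq. (4). The choice $Q=Q_0$ has $k^2$ coefficients of size $1/\sqrt k$. Its value is $k$ if $\lambda\ge2/\sqrt k$, and is $\lambda k^{3/2}-\lambda^2k^2/4\ge\lambda k^{3/2}/2$ if $\lambda\le2/\sqrt k$. □

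### Proof of Lemma 4.1

*Proof:* Apply Fact 1 with $\delta'=\delta/r^2$, and let $A$ be the left side of the graph. The variables are the pairs in $A\times[r]$. To generate a test, choose a right vertex $z$ with probability proportional to its degree, and then $r$ independent uniform edges $(x_i,z)$. The $i$th variable is $(x_i,i)$, and its map is $\pi_{x_iz}$. Satisfiability is preserved.

Suppose the formula is unsatisfiable, and fix an assignment and positions $i\ne j$. Assign the left vertices according to copy $i$. Assign each $z$ the value obtained through a random incident edge from copy $j$. The expected fraction of satisfied edges equals the probability that values $i$ and $j$ of a random test agree, so this probability is at most $\delta'$. A random test thus contains two equal values with probability at most $\delta/2$.

Draw $u=\max\{N,\lceil2\delta^{-2}(r|A|\log q+5)\rceil\}$ independent tests. By Hoeffding's inequality and a union bound over assignments, soundness fails with probability at most $q^{r|A|}\exp(-u\delta^2/2)<0.01$. Finally, delete the unused variables. □

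### Proof of Lemma 4.2

*Proof:* Set $\theta=\eta/5$, $r=\lceil1/\theta\rceil$, and $\delta=\theta\,(\theta^2/(8r))^2$. Let $s_{v,a}$ be the number of indices of $S$ in the group $(v,a)$, and put $y_{v,a}=s_{v,a}/(g_vp)$.

*Step 1: Averaging over $O$.* By the Cauchy–Binet formula,
$$\det(V_S^TV_S)=\sum_{|R|=|R'|=J}\det(O_{R,S})\det(O_{R',S})\det(B_R^TB_{R'}).$$
Negating a row of $O$ preserves its law, so the terms with $R\ne R'$ have mean zero. The numbers $\mathbb E\det(O_{R,S})^2$ sum to one. They vanish unless $R$ has exactly $s_{v,a}$ indices in each group, and they are equal for all such $R$ by permutation invariance. Hence $\mathbb E\det(V_S^TV_S)$ is the average over these sets of
$$\Phi(R)=\mathbb E\det(B_R^TB_R)\ge0 .$$

From now on, let $R$ contain each index of group $(v,a)$ independently with probability $y_{v,a}$. The count $s_{v,a}$ is a mode of the resulting binomial law, so it has probability at least $1/(g_vp+1)\ge(p+1)^{-g_v}$. Conditioning on all counts recovers the uniform average. Therefore
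$$\mathbb E\det(V_S^TV_S)\le(p+1)^{qur}\,\mathbb E\big[\Phi(R)\mathbf 1\{|R|=J\}\big].\tag{8}$$

*Step 2: Averaging over the $U_{b,\sigma}$.* Fix $R$ with $|R|=J$. For a cell $\gamma=(b,\sigma,i)$, let $j_\gamma$ count the indices of $R$ whose column of $B$ is taken from $\gamma$. Put $j_{b\sigma}=\sum_ij_{(b,\sigma,i)}$ and $j_b=\sum_\sigma j_{b\sigma}$.

We have $\Phi(R)=0$ if a column of some $U_{b,\sigma}$ is repeated or if some $j_b>D$. Assume that neither occurs, so that $j_\gamma\le p$. Then
$$\Phi(R)=\prod_b\frac{(D)_{j_b}}{\prod_\sigma(D)_{j_{b\sigma}}}.\tag{9}$$
Indeed, a standard Gaussian $D\times j$ matrix has expected Gram determinant $(D)_j$. Split such a matrix with $j_b$ columns into parts with $j_{b\sigma}$ columns, and take the QR factorization of each part. The orthonormal factors are independent Haar frames, independent of the triangular factors. Taking expected Gram determinants gives the factor for block $b$ in Eq. (9).

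Let $\psi(x)=-\int_0^x\log(1-t)\,dt=\sum_{i\ge2}x^i/(i(i-1))$. On $[0,1]$ this function is convex and at most $x^2$. Comparing a sum with its integral gives, for $0\le j\le D$,
$$D\psi(j/D)-\log(3D)\le\log\frac{D^j}{(D)_j}\le D\psi(j/D).$$
By convexity, $D\sum_b\psi(j_b/D)\ge k\psi(J/k)\ge\log(k^J/(k)_J)$. Eq. (9) now yields
$$\Phi(R)\le(3D)^u\,\frac{(k)_J}{k^J}\,\exp(\Gamma),\qquad \Gamma=\sum_{b,\sigma}\frac{j_{b\sigma}^2}{D}=\sum_{\gamma=(b,\sigma,i)}\frac{j_\gamma\, j_{b\sigma}}{D}.\tag{10}$$

*Step 3: Using soundness.* For $\gamma=(b,\sigma,i)$, let $y_\gamma$ be the sum of $y_{v(b,i),a}$ over all $a$ with $\pi_{b,i}(a)=\sigma$. Thus $\mathbb Ej_\gamma=py_\gamma$. Call $\gamma$ *heavy* if $y_\gamma\ge\theta/8$, and *light* otherwise. Call a test *bad* if it has two heavy cells with the same $\sigma$.

Put $y_v=\sum_ay_{v,a}$. Since $\sum_{b,i}y_{v(b,i)}=J/p\le ur$, at most $\theta u$ tests contain a variable with $y_v>r/\theta$.

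Give each variable $v$ the symbol $a$ with probability $y_{v,a}/y_v$, independently, choosing arbitrarily if $y_v=0$. Each of the remaining bad tests then contains two equal values with probability at least $(\theta^2/(8r))^2$. By $\delta$-soundness there are at most $\theta u$ of them. In total, at most $2\theta u$ tests are bad.

We now bound the last sum in Eq. (10) by type of cell.

- Cells of bad tests contribute at most $2\theta uD=2\theta k$.
- In the other tests, each pair $(b,\sigma)$ has at most one heavy cell. These cells contribute at most $(p/D)J\le\theta k$.
- Cells with $j_\gamma\le\theta p$ contribute at most $(r\theta p/D)J\le\theta k$.
- Every remaining cell is light, has $j_\gamma>\theta p$, and contributes at most $j_\gamma$.

Consequently,
$$\Gamma\le4\theta k+\sum_{\gamma\text{ light}}j_\gamma\mathbf 1\{j_\gamma>\theta p\}.\tag{11}$$

*Step 4: The light cells.* For the random set $R$, the counts $j_\gamma$ are independent, and each is a sum of independent Bernoulli variables. For a light cell,
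$$\mathbb E\exp\big(j_\gamma\mathbf 1\{j_\gamma>\theta p\}\big)\le1+\exp(-\theta p)\,\mathbb E\exp(2j_\gamma)\le1+\exp(-\theta p+7py_\gamma)\le2 .$$
There are $qur$ cells. Combining this with Eqs. (8), (10), and (11), we get
$$\mathbb E\det(V_S^TV_S)\le(2p+2)^{qur}(3rp)^u\exp(4\theta k)\,\frac{(k)_J}{k^J}.$$
Since $k=urp$, the product of the first two factors is at most $\exp(\theta k)$ for $p\ge p_0(\eta,q)$. □

### Proof of Lemma 4.3

*Proof:* Negating any column of $V$ preserves its law. As the columns are unit vectors, $\mathbb EV^TV=I$, which proves the first claim.

For the second, scale so that $\|W\|_F^2=k$, put $Z=VW$, and use Lemma 4.2 with $\eta^2$ in place of $\eta$. Let $e_J$ denote the $J$th elementary symmetric function of the eigenvalues. By Cauchy–Binet,
$$e_J(Z^TZ)=\sum_{|S|=|S'|=J}\det\big((V^TV)_{S,S'}\big)\det\big((WW^T)_{S',S}\big).$$
The terms with $S\ne S'$ have mean zero by the same sign symmetry. The principal minors of $WW^T$ are nonnegative, so
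$$\mathbb E\,e_J(Z^TZ)\le\exp(\eta^2k)\frac{(k)_J}{k^J}\,e_J(W^TW)\le\exp(\eta^2k)\frac{(k)_J}{k^J}\binom kJ .\tag{12}$$
The last step is Maclaurin's inequality for the $k$ eigenvalues of $W^TW$, whose mean is one.

Multiply by $t^J$ and sum over $J$. Fact 2 with $\ell=1$ and Jensen's inequality give
$$\mathbb E\log\det(I+tZ^TZ)\le\eta^2k+\sum_i\log(1+t\xi_i).$$
The left side is also at most $t\,\mathbb E\|Z\|_F^2=tk$. In Eq. (7), use this latter bound for $t\le\eta^2$ and the former for $t>\eta^2$. The result is
$$\mathbb E\|Z\|_*\le\frac2\pi\eta k+\sum_i\sqrt{\xi_i}.$$
By Fact 2, this is at most $(\alpha+\eta)k$ for large $p$. □

### Proof of Lemma 4.4

*Proof:* We may assume $\eta<\beta$. Choose $\zeta\in(0,0.1)$ so small that, with $\beta'=1-(\alpha+\zeta)^2$,
$$(1-3\zeta)\sqrt{\beta'}-\sqrt\zeta-\zeta\ge\sqrt{\beta-\eta}.\tag{13}$$
Take the parameters of Lemma 4.3 for $\zeta$, and write $f(W)=\min_Q\|VW-Q\|_F$. Constants below depend only on $\eta$ and $q$.

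*Step 1: Truncation.* Fix any $W$, and let $s$ be its $\lceil\zeta k\rceil$th largest singular value. Lower every larger singular value to $s$. This gives $W'=W\Pi$, where $0\preceq\Pi\preceq I$ and $\operatorname{rank}(I-\Pi)\le\zeta k$. From $VW'-Q=(VW-Q)\Pi-Q(I-\Pi)$ we obtain
$$f(W')\le f(W)+\sqrt{\zeta k}.\tag{14}$$
Also, $\|W'\|_2=s$ and $\|W'\|_F^2\ge\zeta ks^2$.

Put $F=f(W')$ and $\mu^2=\mathbb EF^2$. By the Procrustes formula and Lemma 4.3,
$$\mu^2\ge\|W'\|_F^2-2(\alpha+\zeta)\sqrt k\,\|W'\|_F+k\ge\beta'\max\{k,\|W'\|_F^2\}\ge\beta'k\max\{1,\zeta s^2\}.\tag{15}$$

*Step 2: Concentration.* Each cell occurs at most $q$ times in $B$, and each $B_{v,a}$ is an isometry. For two choices of the random matrices, it follows that
$$\|V-\tilde V\|_F\le\|B-\tilde B\|_F+\|O-\tilde O\|_F\le\sqrt q\,\Big(\sum_{b,\sigma}\|U_{b,\sigma}-\tilde U_{b,\sigma}\|_F^2\Big)^{1/2}+\|O-\tilde O\|_F .$$
Hence $F$ is $s\sqrt{q+1}$-Lipschitz. By Eq. (15), it is $\Lambda$-Lipschitz with $\Lambda^2=C\mu^2/k$, where $C=(q+1)/(\zeta\beta')$.

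The number of Haar matrices is $M\le2qur=2qk/p$. Negating one column switches the determinant of a matrix and moves it by distance $2$. The conditional means of $F$ given all the determinants therefore differ by at most
$$2\Lambda\sqrt M\le\mu\sqrt{8qC/p}.$$
By Fact 3, each conditional variance is at most $96\Lambda^2/p$. Thus $\operatorname{Var}F=O(\mu^2/p)$. For large $p$, we get $\mathbb EF\ge(1-\zeta)\mu$, and every conditional mean is at least $(1-2\zeta)\mu$.

Fact 3 with $t=\zeta\mu$, together with Eqs. (14) and (15), now gives
$$\Pr\Big\{f(W)<\big((1-3\zeta)\sqrt{\beta'}-\sqrt\zeta\big)\sqrt k\Big\}\le2\exp(-c_0pk),\qquad c_0=\frac{\zeta^2}{48C}.\tag{16}$$
This holds for every fixed $W$, whatever its norm.

*Step 3: Union bound.* Put $K_0=c\sqrt{p/\log u}$ and $h=\zeta^2/(qrK_0)$. Given $W$ with $\|W\|_1\le K_0k$, round its entries toward zero to multiples of $h$, obtaining $\hat W$. Then
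$$\|W-\hat W\|_F^2\le h\|W\|_1\le\frac{\zeta^2k}{qr}.$$
Since $\|V\|_2^2\le qr$, we have $|f(W)-f(\hat W)|\le\zeta\sqrt k$.

The integer matrix $\hat W/h$ has $qk^2$ entries and 1-norm at most
$$P=\frac{K_0k}{h}=\frac{\omega pk}{\log u},\qquad\text{where }\omega=\frac{qrc^2}{\zeta^2}.$$
The number of such matrices is at most $\binom{2qk^2+\lfloor P\rfloor}{\lfloor P\rfloor}\le(3+6qk^2/P)^P$. Its logarithm is at most
$$pk\cdot\frac{\omega}{\log u}\,\log\Big(3+\frac{6qr\,u\log u}{\omega}\Big).$$
The coefficient of $pk$ tends to zero with $\omega$, uniformly over $u\ge2$. Choose $c$ so that it is at most $c_0/2$.

Except with probability $2\exp(-c_0pk/2)\le0.01$, the event in Eq. (16) then occurs for none of the matrices $\hat W$. Eq. (13) completes the proof. □

### Proof of Theorem 4.1

*Proof:* Take $r$ and $\delta$ from Lemma 4.4 with $\eta/4$ in place of $\eta$. Given a formula with $N$ clauses, where $N$ is large, apply Lemma 4.1. Set
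$$p=u^{\lceil1/\epsilon\rceil}\ \text{ in case (a)},\qquad p=2^{\lceil u^{1/(1+\epsilon)}\rceil}\ \text{ in case (b)}.$$
In case (a), $k^{2\epsilon}\ge u^2$. In case (b), $(\log k)^{1+2\epsilon}=\Omega(u^{(1+2\epsilon)/(1+\epsilon)})$. Both quantities grow faster than $u\log u$. Hence, in both cases,
$$K(k)\le c\sqrt{\frac{k}{ru\log u}}=c\sqrt{\frac p{\log u}}.$$

The data must be rational. A Haar orthogonal matrix can be generated as a product of a diagonal sign matrix and Householder reflections determined by Gaussian vectors [24]. Rounding the Householder vectors to rationals keeps the product exactly orthogonal. With polynomially many random bits, we therefore obtain rational orthogonal matrices that, with probability at least $0.99$, are all within Frobenius distance $k^{-3}$ of independent Haar matrices.

The resulting matrix $\hat V$ then satisfies $\|\hat V-V\|_F=O(k^{-5/2})$. Thus $\|(\hat V-V)W\|_F=O(1/k)$ whenever $\|W\|_1\le k^{3/2}$.

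Form Eq. (6) with $\hat V$, and run the assumed algorithm up to its time bound. Compute $\operatorname{err}(W)$ from Eq. (3) to within $\eta k/8$. Accept if $\|W\|_1\le kK(k)$ and the computed value is at most $(\beta-3\eta/4)k$.

If the formula is satisfiable, the data set is ideal and obeys the stated bounds on size and conditioning, because these properties use only the orthogonality of the sampled matrices. We accept with probability at least $2/3$.

If the formula is unsatisfiable, split the rows of $W$ into $W_1$ and $W_2$ according to Eq. (6). Then
$$\|X^TW-HQ\|_F^2=\|\hat VW_1-Q\|_F^2+\|W_2\|_F^2.\tag{17}$$
By Lemmas 4.1 and 4.4, with probability at least $0.97$, every $W$ with $\|W\|_1\le kK(k)$ has $\operatorname{err}(W)\ge(\beta-\eta/2)k$. In that event we reject.

The running time is polynomial in $k$. It is polynomial in $N$ in case (a), and it is $\exp(N^{1/(1+\epsilon)+o(1)})=2^{o(N)}$ in case (b). □

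### Proof of Theorem 4.2

*Proof:* Let $K(k)$ be either function in Theorem 4.1. On ideal data, the ratio $\min\{K(k),(\beta-\eta)/\lambda\}$ gives
$$\operatorname{err}(W)+\lambda\|W\|_1\le\min\{\lambda kK(k),\ (\beta-\eta)k\}.$$
An output as in item 2 has $\operatorname{err}(W)=0$ and $\|W\|_1\le kK(k)$. Theorem 4.1 applies in both cases. □

### Proof of Theorem 5.1

*Proof:* If $k\le\zeta^{-2}$, then LS-CCA$_1$ has ratio $\sqrt k\le1/\zeta\le\beta/\lambda$. If $\mathrm{OPT}_\lambda\ge4\lambda k$, then its value is at most $k\le\mathrm{OPT}_\lambda/(4\lambda)$, and $1/4<\beta$. Assume from now on that neither case holds. Below, $o(1)$ refers to $\zeta\to0$, uniformly in the data.

*Step 1: The convex program.* An optimal pair $(W^*,Q^*)$ has $\|W^*\|_1\le4k$ and squared loss at most $\zeta^3k$. By Markov's inequality, all but $2\zeta k$ columns satisfy
$$\|w_j^*\|_1\le4/\zeta\qquad\text{and}\qquad\|X^Tw_j^*-Hq_j^*\|_2\le\zeta .$$
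Such a $w_j^*$ is the mean of a random vector that is either zero or $\pm4/\zeta$ times a standard basis vector. Since $X$ is normalized, an average $\hat w_j$ of $m$ independent copies satisfies $\mathbb E\|X^T(\hat w_j-w_j^*)\|_2^2\le(4/\zeta)^2/m=\zeta^2$.

Hence some listed vector $\hat w_j$ has $\|X^T\hat w_j-Hq_j^*\|_2\le2\zeta$. It is kept, and $\|\phi(\hat w_j)-q_j^*\|_2\le4\zeta$. For each exceptional column, let $\hat w_j$ be any kept vector.

Unit vectors satisfy $\|xx^T-yy^T\|_*\le\min\{2,\,2\|x-y\|_2\}$. The uniform distribution on $\hat w_1,\dots,\hat w_k$ thus has $\|C-I\|_*\le8\zeta k+4\zeta k$. The distribution found in Step 3 of the algorithm therefore satisfies
$$\|C-I\|_*\le13\zeta k,\qquad\|C\|_F\le\sqrt k+13\zeta k\le14\zeta k .$$

Let $Z$ have columns $s^{-1/2}\sum_i\pm\phi(w_{ij})$, with the same signs as $W$. Then
$$\mathbb E\|Z\|_F^2=k,\qquad\mathbb E\|X^TW-HZ\|_F^2\le4\zeta^2k,\qquad\lambda\|W\|_1\le\frac{4\lambda k}{\zeta^2}\le\zeta k.\tag{18}$$

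*Step 2: Comparison with a Gaussian matrix.* We use Lindeberg's replacement method. Let $G$ have independent $N(0,1/k)$ entries, and put $G'=C^{1/2}G$. The columns of $Z$ and of $G'$ are independent and have second moment $C/k$.

Let $z$ be a column of $Z$, and let $0\preceq A\preceq tI$ be fixed. Expanding $z^TAz$ into diagonal and off-diagonal terms, which are uncorrelated, gives
$$\operatorname{Var}(z^TAz)\le\frac{t^2}{s}+\frac{2\operatorname{tr}(ACAC)}{k^2}\le400\,t^2\zeta^2 .$$
On $x\ge0$, the function $\log(1+x)$ is concave with second derivative at least $-1$. For a column $g$ of $G'$, it follows that
$$\mathbb E\log(1+z^TAz)\ge\log\Big(1+\frac{\operatorname{tr}AC}{k}\Big)-200t^2\zeta^2\ge\mathbb E\log(1+g^TAg)-200t^2\zeta^2 .$$

For $M\succeq0$ and $A=t(I+tM)^{-1}$, we have
$$\log\det(I+tM+tzz^T)=\log\det(I+tM)+\log(1+z^TAz).$$
Replacing the columns one at a time thus yields
$$\mathbb E\log\det(I+tZZ^T)\ge\mathbb E\log\det(I+tG'G'^T)-200kt^2\zeta^2 .$$

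Insert this in Eq. (7) for $t\le1/\zeta$. For $t>1/\zeta$, the integrand for $Z$ is nonnegative, while $\mathbb E\log\det(I+tG'G'^T)\le k\log(1+t)$ by concavity. Therefore
$$\mathbb E\|Z\|_*\ge\mathbb E\|G'\|_*-O\big(\sqrt\zeta\log(1/\zeta)\big)k .$$
Finally, $\|G'-G\|_*\le\|C^{1/2}-I\|_F\|G\|_F$ and $\|C^{1/2}-I\|_F^2\le\|C-I\|_*$. As $k>\zeta^{-2}$, the quarter-circle law gives $\mathbb E\|Z\|_*\ge(\alpha-o(1))k$.

*Step 3: The objective.* We conclude that
$$\mathbb E\min_Q\|\alpha Z-Q\|_F^2=\alpha^2k-2\alpha\,\mathbb E\|Z\|_*+k\le(\beta+o(1))k .$$
By Eq. (18) and Minkowski's inequality, $\mathbb E\,L_\lambda(\alpha W,Q)\le(\beta+o(1))k$. Eq. (4) gives $k\le(1+o(1))\mathrm{OPT}_\lambda/\lambda$, so the theorem holds for small enough $\zeta$. □

### Proof of Theorem 6.1

*Proof:* Use the reduction of Theorem 4.1(a) with $\epsilon/3$ in place of $\epsilon$, so that $p\ge k^{1-\epsilon/3}/r$. Put $s=\lfloor k^{1-\epsilon}\rfloor$. We first bound $V$ from below on $s$-sparse vectors, by the usual net argument [25].

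Fix a unit vector $w$ and condition on $B$. The vectors $B_{v,a}O_{v,a}w_{v,a}$ are independent and centered, so $\mathbb E\|Vw\|_2^2=1$. Their laws do not depend on the determinants of the $O_{v,a}$, and $\|Vw\|_2$ is 1-Lipschitz in $O$. Fact 3 gives
$$\Pr\{\|Vw\|_2<3/4\}\le\exp(-\Omega(p)).$$

The $s$-sparse unit vectors have a $1/(4\sqrt{qr})$-net of size $\exp(O(s\log k))=\exp(o(p))$. Since $\|V\|_2\le\sqrt{qr}$, with probability $1-o(1)$ all $s$-sparse $w$ satisfy $\|Vw\|_2\ge\|w\|_2/2$. After rounding, $\|\hat Vw\|_2\ge\|w\|_2/3$.

Suppose now that $W$ has $s$-sparse columns and $\operatorname{err}(W)\le k$. Eq. (17) gives $\|\hat VW_1\|_F\le2\sqrt k$ and $\|W_2\|_F\le\sqrt k$. Hence $\|W\|_F\le7\sqrt k$, and for large $k$,
$$\|W\|_1\le\sqrt{sk}\,\|W\|_F\le7k\sqrt s\le k^{3/2-\epsilon/3}.$$
For an unsatisfiable formula, with probability at least $0.9$, every $W$ with $s$-sparse columns therefore has $\operatorname{err}(W)\ge(\beta-\eta/2)k$. We decide satisfiability as in Theorem 4.1, testing sparsity in place of the 1-norm. □

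### Proof of Theorem 6.2

*Proof:* Set $\beta_\ell=1-\alpha_\ell^2>0$. Lemma 4.2 does not involve $W$ and is unchanged.

In Lemma 4.3, the matrix $W^TW$ now has $\ell k$ eigenvalues with mean $1/\ell$, and $e_J(Z^TZ)=0$ for $J>k$. Maclaurin's inequality turns Eq. (12) into
$$\mathbb E\,e_J(Z^TZ)\le\exp(\eta^2k)\frac{(k)_J}{k^J}\binom{\ell k}{J}\ell^{-J}=\exp(\eta^2k)\binom kJ\frac{(\ell k)_J}{(\ell k)^J}.$$
By Fact 2, the lemma holds with $\alpha_\ell$ in place of $\alpha$.

Eq. (3) remains valid for $QQ^T=I$, and Eq. (14) uses only $\|Q\|_2\le1$. In the union bound, the number of entries grows from $qk^2$ to $\ell qk^2$, which affects only $c$. Taking $\zeta<1-\alpha_\ell$, we obtain Lemma 4.4 with $\beta_\ell$ in place of $\beta$, with constants that also depend on $\ell$. The proof of Theorem 4.1 then applies as written. □
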